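# The Price of Replay: Tight Gradient–Regret Trade-offs for HyperAgent

Claude

*Autonomous unpublished manuscript*

**Abstract**

HyperAgent is trained by a few minibatch gradient steps per period on a replay buffer, but its regret guarantee concerns the exact minimizer of its loss. We determine the regret that $G\le T$ per-example gradients per period can buy over $T$ periods in linear contextual bandits. With constant or decreasing step sizes, the optimal worst-case regret is $T^{3/4}G^{-1/4}$. Acting on an average of recent iterates improves this to $\sqrt T+T^{2/3}G^{-1/3}$, and no data-independent choice of step sizes, replay distribution and averaging does better. Both rates are tight up to factors polynomial in the dimension and $\log T$. Regret of order $\sqrt T$ therefore costs about $T$ gradients per period without averaging and $\sqrt T$ with it. The upper bounds allow adversarial decision sets. They hold because the uncertainty head measures optimization error along with statistical error.

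## 1 Introduction

An agent that decides in real time has a fixed computing budget between decisions. Automated content moderation is an example. New kinds of posts appear without warning, and the model must absorb feedback on them quickly while staying accurate on familiar traffic.

Li, Xu and Luo [2024] apply HyperAgent to this task. Their Algorithm 1 stores each observation with a random perturbation and takes $B$ minibatch gradient steps per period. For linear rewards they obtain the regret of Thompson sampling at a per-step cost logarithmic in $T$. That analysis replaces the gradient steps by a closed-form update of a covariance matrix. Yet the gradient steps are the part of the algorithm that carries over to neural networks. This raises a question:

> *What regret does HyperAgent attain when it really is trained by replay, with $G$ gradients per period?*

### 1.1 Key Contributions

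**Theoretical Understanding**

- **The last iterate.** With non-increasing step sizes, the optimal regret has order $T^{3/4}G^{-1/4}$ (Theorem 2).
- **The limit of replay SGD.** With arbitrary schedules and averaging, it has order $\sqrt T+T^{2/3}G^{-1/3}$ (Theorem 3).
- **Calibration without convergence.** The uncertainty head covers the error of the mean head even when both are far from their minimizers and the data are adaptive (Lemmas 1 and 2). Index dimension $\tilde O(d)$ suffices.

**Practical Guidance**

- **Update ratio.** With a polylogarithmic budget, no tuning of replay SGD gives $\sqrt T$ regret. Two actions and one change of context already force a higher exponent.
- **Averaging.** Acting on averaged parameters lowers the budget needed for $\sqrt T$ regret from $T$ to $\sqrt T$.

## 2 Problem formulation and HyperAgent algorithm

### 2.1 Linear contextual bandits

In period $t$ the agent sees a compact set $\mathcal X_t$ of features in the unit ball of $\mathbb R^d$. It picks $x_t\in\mathcal X_t$ and observes $Y_t=\langle x_t,\theta^*\rangle+\omega_t$. Here $\|\theta^*\|\le1$, and $\omega_t$ is 1-sub-Gaussian given everything drawn before it. The set $\mathcal X_t$ may depend on the entire past, including the agent's parameters. The regret is
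$$R(T)=\sum_{t\le T}\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle .$$

Let $K\le\infty$ bound $|\mathcal X_t|$, and put
$$\iota=\log(4dT),\quad \rho=\sqrt{\min\{d,\log K\}+\iota},\quad V_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\quad \Sigma_t=V_t^{-1}.$$
For a vector or matrix $X$, write $\|X\|_Q^2=\operatorname{tr}(X^\top QX)$. The letters $C,c$ denote positive absolute constants whose values may change.

### 2.2 HyperAgent with a gradient budget

The parameter $\Theta=(\mu,\mathbf A)\in\mathbb R^{d\times(1+M)}$ consists of a mean head and an uncertainty head. It starts at $\Theta_0=(0,\mathbf Z_0/\sqrt\lambda)$. The rows of $\mathbf Z_0$ and the perturbations $\mathbf z_t$ are independent $N(0,I_M/M)$ vectors. Put $y_s=(Y_s,\mathbf z_s)$ and $\Theta^*=(\theta^*,0)$.

For any zero-mean isotropic update distribution, the loss on observation $s$ is
$$\tfrac12\mathbb E_\xi\big(\langle x_s,\mu+\mathbf A\xi\rangle-Y_s-\mathbf z_s^\top\xi\big)^2=\tfrac12\|\Theta^\top x_s-y_s\|^2 .$$
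We evaluate this expectation exactly, so one gradient costs $O(dM)$ operations.

> **Algorithm 1** HyperAgent with replay (period $t$)
>
> 1. **Index sampling.** Draw $\zeta_t\sim N(0,I_M)$. With the acting parameter $(\mu,\mathbf A)$, play $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\mu+\beta\mathbf A\zeta_t\rangle$.
> 2. Observe $Y_t$, draw $\mathbf z_t$, and store $(x_t,y_t)$.
> 3. **Incremental update.** For each step $i$ of this period, draw a minibatch $\mathcal B_i$ of $b_i$ indices in $\{1,\dots,t\}$ and set
> $$\Theta\leftarrow\Theta-\eta_i\Big[\frac1{b_i}\sum_{s\in\mathcal B_i}x_s(x_s^\top\Theta-y_s^\top)+\gamma_i(\Theta-\Theta_0)\Big].\tag{1}$$

A tie between two actions is broken by a fair coin.

**Definition 1 (SGD rule).** An *SGD rule with budget $G$* is an instance of Algorithm 1 with the following properties.

- The numbers $\eta_i,\gamma_i\ge0$ and $b_i$ are deterministic, and the $b_i$ of each period sum to at most $G$.
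- Always $\eta_i(1+\gamma_i)\le1$, and $\gamma_i\le2$ in periods $t>T/2$.
- The minibatch indices are generated without looking at the data, from any joint law.
- The acting parameter is a deterministic convex combination of the iterates so far.

**Definition 2 (Plain rule).** An SGD rule is *plain* if it takes $B$ steps per period on $b$ independent uniform indices each, uses $\gamma_i=\lambda/t$, and acts on the last iterate. Its step sizes must be non-increasing during the periods $t>T/2$.

Plain rules are Algorithm 1 of Li, Xu and Luo [2024] run with ordinary SGD, using the fixed prior of their Appendix D.

## 3 Theoretical analysis

Li, Xu and Luo [2024] prove that the exact minimizer satisfies $\mathbf A\mathbf A^\top\approx\Sigma_t$. An unconverged iterate need not satisfy this, so we use a weaker property.

**Definition 3 (Calibration).** A pair $(\mu,\mathbf A)$ is *$\beta$-calibrated* if $|\langle x,\mu-\theta^*\rangle|\le\beta\|\mathbf A^\top x\|$ for all $x\in\mathbb R^d$.

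The following bound adapts their Theorem 1 to allow an uncalibrated offset.

**Theorem 1 (General regret bound).** Condition on everything before $\zeta_t$. Suppose the acting parameter is $(\mu,\mathbf A)+D$, where $(\mu,\mathbf A)$ is $\beta$-calibrated and $\beta\ge1$. Then the expected regret of period $t$ is at most
$$C\,\mathbb E\min\{1,\beta\rho\|\mathbf A^\top x_t\|\}+C\beta\|D\|_F+1/T .$$

*Proof.* Let $\sigma(x)=\|\mathbf A^\top x\|$, $\tilde f(x)=\langle x,\mu+\beta\mathbf A\zeta_t\rangle$ and $o=D(1,\beta\zeta_t^\top)^\top$. Then $\mathbb E\|o\|\le\beta\|D\|_F$ and $\max\tilde f\le\tilde f(x_t)+2\|o\|$, where maxima are over $\mathcal X_t$.

Let $\mathcal R$ be the event that $|x^\top\mathbf A\zeta_t|\le\rho'\sigma(x)$ on $\mathcal X_t$, with $\rho'=C\rho\ge1$. It fails with probability at most $1/(20T)$. This follows from a union bound over $\mathcal X_t$, or from bounding the projection of $\zeta_t$ on the row space of $\mathbf A$.

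Let $x^*$ be an optimal action, with mean reward $f^*$, and define
$$\underline f=\max\Big\{-1,\ \max_x\big(\langle x,\mu\rangle-\beta\rho'\sigma(x)\big)\Big\},\qquad U=\min\{2,\ 2\beta\rho'\sigma(x_t)+2\|o\|\}.$$
Calibration gives $\underline f\le f^*$. On $\mathcal R$ it also gives $\underline f-\langle x_t,\theta^*\rangle\le U$.

With probability at least $0.15$ we have $x^{*\top}\mathbf A\zeta_t\ge\sigma(x^*)$, which implies $\max\tilde f\ge f^*$. If $\mathcal R$ holds as well, then $f^*-\underline f\le U$. This joint event has probability at least $0.1$, and $f^*-\underline f$ is not random. Hence $f^*-\underline f\le10\,\mathbb EU$. The expected regret is therefore at most $11\,\mathbb EU+2\mathbb P(\mathcal R^c)$. ∎

### 3.1 Insight from the last iterate

Let $G\le T$ and $T\ge2d^2\iota$. (For shorter horizons the upper bound below exceeds $2T$.) Consider the plain rule with $B=1$, $b=G$ and step size $\eta_t=t\alpha_t$, where
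$$\lambda=d\iota,\quad \eta=\tfrac14\sqrt{G/T},\quad \alpha_t=\frac{\eta}{\max\{t,\lambda\}},\quad M=\lceil Cd\iota^3\rceil,\quad \beta=C\sqrt d\,\iota .\tag{2}$$
The step size equals $\eta$ after a short warm-up.

Let $\bar\Theta_t=(\bar\mu_t,\bar{\mathbf A}_t)$ be the *shadow iterate*. It takes one full-buffer step per period on the data that the real agent collects. Put $\Pi_t=I-\alpha_tV_t$ and
$$\Lambda_0=I/\lambda,\qquad \Lambda_t=\Pi_t\Lambda_{t-1}\Pi_t+\alpha_t(I+\Pi_t).\tag{3}$$

**Lemma 1 (Calibration without convergence).** There are events $\mathcal E_0\supseteq\dots\supseteq\mathcal E_T$ with $\mathbb P(\mathcal E_T)\ge1-1/T$, where $\mathcal E_t$ is determined by $\mathbf Z_0$ and the first $t$ observations. On $\mathcal E_t$, for all $x$,
$$\tfrac12\Lambda_t\preceq\bar{\mathbf A}_t\bar{\mathbf A}_t^\top\preceq\tfrac32\Lambda_t,\qquad |\langle x,\bar\mu_t-\theta^*\rangle|\le C\sqrt{\lambda\iota}\,\|x\|_{\Lambda_t}.$$
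In particular, $\bar\Theta_t$ is $\beta$-calibrated.

**Remark 1.** The weight of $\mathbf z_s$ in $\bar{\mathbf A}_t$ depends on all later actions, which in turn depend on $\mathbf z_s$. A martingale bound therefore does not apply directly. We show that the weights have small total variation along every feature sequence. This reduces the problem to comparing the perturbation sums at two times.

**Proposition 1 (Lag).** For every feature sequence, $\Sigma_t\preceq\Lambda_t\preceq I/\lambda$ and $\sum_{t\le T}\|x_t\|_{\Lambda_{t-1}}\le\sqrt{2d\iota T/\eta}$.

**Proposition 2 (Replay noise).** With $D_t=\Theta_t-\bar\Theta_t$, we have $\sum_{t<T}\mathbb E[\mathbb 1_{\mathcal E_t}\|D_t\|_F]\le CT\iota\sqrt{d\eta/G}$.

A small step is slow to learn a new direction, while a large step jitters in the old ones. The choice (2) balances these two costs, and no plain rule does substantially better.

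**Theorem 2 (Trade-off for plain rules).** Let $1\le G\le T$.

(a) The rule (2) satisfies $\mathbb ER(T)\le C\rho\,d\,\iota^{3/2}\,T^{3/4}G^{-1/4}$.

(b) For $d\ge2$ and $T\ge C$, every plain rule with budget $G$ has $\mathbb ER(T)\ge c\,T^{3/4}G^{-1/4}$ on some instance with two actions per period.

The proofs of Lemma 1, the propositions and part (a) are in Appendix B. Part (b) is proved in Appendix D.

### 3.2 Insight from averaging

Let $G\le T$ and $T\ge(d\iota)^4$; shorter horizons are again trivial. For a small absolute constant $c_1$, put
$$\eta=\frac{c_1}{(d\iota)^2},\quad \lambda=\frac{(d\iota)^3}{c_1^2},\quad L=\lceil\lambda+T^{2/3}G^{-1/3}\rceil,\quad n=GL,\quad M=\lceil Cd\iota\rceil,\quad \beta=C\sqrt\lambda .\tag{4}$$

The *averaged rule* works in windows $(\tau,\tau+L]$ for $\tau=L,2L,\dots$. In each period of a window it takes $G$ steps of size $\eta$, each on one independent uniform index from $\{1,\dots,\tau\}$. It uses $\gamma=\lambda\kappa$, where $\kappa=1/\tau+1/n$. The average of the $n$ iterates at which these gradients were evaluated is the acting parameter for the next window. In the first $2L$ periods the rule acts on $\Theta_0$.

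**Lemma 2 (Replay noise is calibrated).** Let $Q=\frac1\tau\sum_{s\le\tau}x_sx_s^\top+\gamma I$. With probability at least $1-1/T$, the average $(\mu,\mathbf A)$ of every completed window satisfies, for all $x$,
$$\tfrac18\sqrt\kappa\,\|x\|_{Q^{-1}}\le\|\mathbf A^\top x\|\le C\sqrt{\iota\kappa}\,\|x\|_{Q^{-1}},\qquad |\langle x,\mu-\theta^*\rangle|\le C\sqrt{\lambda\kappa}\,\|x\|_{Q^{-1}}.$$

**Remark 2.** When $n\ll\tau$, the uncertainty head exceeds the posterior width by about $\sqrt{\tau/n}$ in well-observed directions. It widens to cover the replay noise of the mean head, so $\beta$ need not depend on $G$.

**Theorem 3 (Trade-off for all SGD rules).** Let $1\le G\le T$.

(a) The averaged rule satisfies $\mathbb ER(T)\le C\rho\,d^2\iota^{5/2}\big(\sqrt T+T^{2/3}G^{-1/3}\big)$.

(b) For $d\ge2$ and $T\ge C$, every SGD rule with budget $G$ has $\mathbb ER(T)\ge c\big(\sqrt T+T^{2/3}G^{-1/3}\big)$ on some instance with two actions per period.

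The proofs are in Appendices C and D. Table 1 summarizes the results.

| Update | Regret with budget $G$ | Budget for $\tilde O(\sqrt T)$ regret |
|---|---|---|
| Langevin [Xu et al., 2022] | not analyzed | $\tilde O(T^2)$ |
| Plain rules (Theorem 2) | $\tilde\Theta(T^{3/4}G^{-1/4})$ | $\tilde\Theta(T)$ |
| All SGD rules (Theorem 3) | $\tilde\Theta(\sqrt T+T^{2/3}G^{-1/3})$ | $\tilde\Theta(\sqrt T)$ |

Table 1: Worst-case rates for fixed $d$. A full-buffer gradient counts as $t$ per-example gradients.

**Remark 3.** The lower bounds hold for every $M$, $\beta$ and perturbation distribution, and for every symmetric reference distribution. They therefore cover all five reference distributions of Li, Xu and Luo [2024]. The hard decision sets are fixed in advance and change at most once. The closed-form update is not an SGD rule, so its guarantee is unaffected.

## 4 Related works

**Randomized exploration with exact regression.** Janz, Akhavan and Szepesvári [2026] prove $\tilde O(d^{3/2}\sqrt T)$ regret for ensemble sampling, and Hwang and Oh [2026] reduce the ensemble size. Gopalan [2026] attains $O(d\sqrt T)$ regret by randomized sampling on fixed decision sets. All of these algorithms solve their regressions exactly.

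**Gradient methods in bandits.** The closest work is Korda, Prashanth and Munos [2015], who track least squares by replay SGD. Their guarantees need a lower bound on the smallest eigenvalue of the normalized design, and without it they report only experiments. Ding, Hsieh and Sharpnack [2021] assume diverse stochastic contexts. Xu et al. [2022] take a number of full-gradient steps proportional to the condition number, which can be of order $t$.

The exponent $3/4$ also arises for online gradient descent with inverse-gap weighting over finitely many actions [Abe and Long, 1999; Foster and Rakhlin, 2020]. There it is statistically necessary only in high dimension. Our lower bounds hold in dimension two.

**Uncertainty from inexact solvers.** For non-adaptive data, it is known that incomplete optimization can be reported as uncertainty [Ciosek et al., 2020; Wenger et al., 2022; Lin et al., 2023]. Lemmas 1 and 2 establish this uniformly over directions when the estimates themselves choose the data. We also use the averaging identity of Polyak and Juditsky [1992] and the determinant-doubling argument of Abbasi-Yadkori et al. [2011].

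## 5 Conclusion and future directions

We determined how the regret of HyperAgent depends on the horizon and the gradient budget, with and without averaging. Three questions remain open.

- *Non-monotone steps.* For the last iterate with arbitrary schedules, our results only place the optimal regret between the two rates.
- *Other optimizers.* The lower bounds do not cover momentum, preconditioning or variance reduction.
- *Dimension.* We do not claim that the powers of $d$ are optimal.

# Appendix

## A Probability tools

We use three published results.

**(T1)** [Abbasi-Yadkori et al., 2011]. Let $\psi_s\in\mathbb R^d$ be predictable with $\|\psi_s\|\le\Psi$, let $\omega_s$ be conditionally 1-sub-Gaussian, and let $U_t=aI+\sum_{s\le t}\psi_s\psi_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s\le t}\psi_s\omega_s\Big\|_{U_t^{-1}}^2\le d\log(1+t\Psi^2/a)+2\log(1/\delta).$$
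Also, $\sum_{t\le T}\|x_t\|^2_{\Sigma_t}\le\log(\det V_T/\lambda^d)\le d\iota$ when $\lambda\ge1$.

**(T2)** [Pinelis, 1994]. Suppose a martingale in a Euclidean space starts at $0$, has increments of norm at most $a$, and has total conditional second moment at most $v$. With probability at least $1-\delta$, its final norm is at most $C(\sqrt{v\log(2/\delta)}+a\log(2/\delta))$.

**(T3)** [Tropp, 2012]. Take $n$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $a$. With probability at least $1-2de^{-cn/a}$, their average is within $1/8$ of $I$ in operator norm.

We also need a Gaussian version of sequential random projection [Li, 2024], which we prove for completeness.

**Lemma 3.** Let $\psi_1,\dots,\psi_N\in\mathbb R^k$ be predictable with norms at most $\Psi$, where $\Psi\ge1$. Let each $\mathbf z_s\sim N(0,I_M/M)$ be independent of the past, and put $\sigma(q)^2=\sum_s\langle q,\psi_s\rangle^2$. Suppose $\varepsilon\in(0,1)$ and
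$$M\ge C\varepsilon^{-2}\big(k\log(2N\Psi/\varepsilon)+\log(1/\delta)\big).$$
Then, with probability at least $1-\delta$,
$$\Big|\,\Big\|\sum_s\langle q,\psi_s\rangle\mathbf z_s\Big\|-\sigma(q)\Big|\le\varepsilon(1+\sigma(q))\qquad\text{for all }\|q\|\le2 .$$

*Proof.* Fix $q$ and $u>0$, and put $a_s=\langle q,\psi_s\rangle$. Let $J\le N$ be the last index with $\sum_{s\le J}a_s^2\le u$. With one more independent copy $\mathbf z'$, define
$$X=\sum_{s\le J}a_s\mathbf z_s+\Big(u-\sum_{s\le J}a_s^2\Big)^{1/2}\mathbf z'.$$
The coefficients are predictable, and their squares sum to the constant $u$. The exponential martingale for the characteristic function therefore gives $X\sim N(0,uI_M/M)$. Hence $|\|X\|-\sqrt u|\le\varepsilon\sqrt u/4$, except with probability $2e^{-c\varepsilon^2M}$.

Take a union bound over $q$ in an $\varepsilon/(12N\Psi)$-net of the ball and over the multiples $u\le4N\Psi^2+1$ of $\varepsilon^2/100$. Require also that $\mathbf z'$ and all $\mathbf z_s$ have norm at most $2$.

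For a net point, choose $u$ with $0\le u-\sigma(q)^2\le\varepsilon^2/100$. Then $J=N$, and the left side of the claim is at most $\varepsilon/3+\varepsilon\sigma(q)/4$. Passing from the net to any $q$ changes the norm by at most $\varepsilon/6$ and changes $\sigma$ by at most $\varepsilon/12$. ∎

## B Analysis of the last iterate

Set $\alpha_0=1/\lambda$, so that $\Pi_0=0$. The sequence $\alpha_t$ is non-increasing, $\alpha_T=\eta/T$, and $0\preceq\Pi_t\preceq I$.

### B.1 Proof of Lemma 1

Put
$$\nu_s=-\lambda\theta^*+\sum_{j\le s}x_j\omega_j,\qquad S_s=\sqrt\lambda\,\mathbf Z_0+\sum_{j\le s}x_j\mathbf z_j^\top .$$
The shadow iterate satisfies $\bar\Theta_s-\Theta^*=\Pi_s(\bar\Theta_{s-1}-\Theta^*)+\alpha_s(\nu_s,S_s)$, also for $s=0$.

Fix $t$ and $x\ne0$. Define a backward path by $p_t=x$ and $p_{s-1}=\Pi_sp_s$, so that $p_{-1}=0$. Then
$$x^\top(\bar\Theta_t-\Theta^*)=\sum_{s=0}^t\alpha_sp_s^\top(\nu_s,S_s).\tag{5}$$

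**Variance.** Since $\alpha_rV_rp_r=p_r-p_{r-1}$, we have $\sum_{r<s}\alpha_rV_rp_r=p_{s-1}$. Unrolling (3) now gives
$$\sum_{r,s}\alpha_r\alpha_s\,p_r^\top V_{r\wedge s}\,p_s=\sum_s\alpha_sp_s^\top(I+\Pi_s)p_s=\|x\|^2_{\Lambda_t}\ge\sum_s\alpha_s\|p_s\|^2.\tag{6}$$

**Total variation.** We have $\alpha_s\|p_s\|_{V_s}^2\le\|p_s\|^2-\|p_{s-1}\|^2$, because $I-\Pi_s\preceq I-\Pi_s^2$. Let $\chi=\alpha_t\|x\|^2/\sum_{s\le t}\alpha_s$. By Cauchy–Schwarz, (6) and the inequality $1-1/y\le\log y$,
$$\Big(\sum_s\alpha_s\|p_s\|_{V_s}\Big)^2\le\sum_s\alpha_s(\|p_s\|^2+\chi)\sum_s\frac{\|p_s\|^2-\|p_{s-1}\|^2}{\|p_s\|^2+\chi}\le2\|x\|_{\Lambda_t}^2\log\Big(1+\frac{\|x\|^2}\chi\Big).$$
The ratio $\|x\|^2/\chi$ is at most $T(T+1)/\eta$. So for an absolute constant $C_0$ and every feature sequence,
$$\Big(\sum_s\alpha_s\|p_s\|_{V_s}\Big)^2\le C_0\iota\,\|x\|^2_{\Lambda_t}.\tag{7}$$

**The good event.** Let $\varepsilon=1/(2C_0\iota)$. Define $\mathcal E_t$ by requiring, for all $r,s\le t$ and all $u,v$,
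$$\|\nu_s\|_{\Sigma_s}\le C\sqrt\lambda,\qquad \omega_s^2+\|\mathbf z_s\|^2\le C\iota,\qquad |u^\top(S_rS_s^\top-V_{r\wedge s})v|\le\varepsilon\|u\|_{V_r}\|v\|_{V_s}.$$
The first two conditions hold with high probability by (T1) and standard tail bounds.

For the third, fix $r$ and $s$. Apply Lemma 3 in $\mathbb R^{2d}$ with accuracy $\varepsilon/11$. Use the $d$ vectors $\sqrt\lambda(e_j,e_j)$, followed by the vectors $(x_j\mathbb 1_{j\le r},x_j\mathbb 1_{j\le s})$. Normalize $\|u\|_{V_r}=\|v\|_{V_s}=1$ and take $q=(u,\pm v)$. Then $\|q\|\le2$ and $\sigma(q)^2=2\pm2u^\top V_{r\wedge s}v\le4$. Thus $\|S_r^\top u\pm S_s^\top v\|^2$ is within $21\varepsilon/11$ of $\sigma(q)^2$, and subtracting the two cases gives the third condition. A union bound over $r,s$ yields $\mathbb P(\mathcal E_T)\ge1-1/T$ for $M$ as in (2).

**Conclusion.** On $\mathcal E_t$, equations (5)–(7) give
$$\big|\|\bar{\mathbf A}_t^\top x\|^2-\|x\|^2_{\Lambda_t}\big|\le\varepsilon\Big(\sum_s\alpha_s\|p_s\|_{V_s}\Big)^2\le\tfrac12\|x\|^2_{\Lambda_t},$$
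$$|\langle x,\bar\mu_t-\theta^*\rangle|\le\sum_s\alpha_s\|p_s\|_{V_s}\|\nu_s\|_{\Sigma_s}\le C\sqrt{\lambda\iota}\,\|x\|_{\Lambda_t}.\qquad∎$$

### B.2 Proof of Proposition 1

Since $V_t\succeq\lambda I$, we have $\alpha_t(I+\Pi_t)\preceq(I-\Pi_t^2)/\lambda$. Induction in (3) gives $\Lambda_t\preceq I/\lambda$. Direct expansion gives
$$\Pi_t\Sigma_t\Pi_t=\Sigma_t-\alpha_t(I+\Pi_t).\tag{8}$$
Hence $\Lambda_t-\Sigma_t=\Pi_t\Delta_t\Pi_t$, where $\Delta_t=\Lambda_{t-1}-\Sigma_t$. As $\Lambda_0=\Sigma_0$ and $\Sigma_t$ decreases, induction gives $\Delta_t\succeq0$ and $\Lambda_t\succeq\Sigma_t$. Moreover,
$$\operatorname{tr}\Lambda_{t-1}-\operatorname{tr}\Lambda_t=\operatorname{tr}\big((I-\Pi_t^2)\Delta_t\big)\ge\alpha_t\operatorname{tr}(V_t\Delta_t).$$
Summing yields $\sum_t\operatorname{tr}(V_t\Delta_t)\le d/(\lambda\alpha_T)\le T/\eta$.

Finally, $\Lambda_{t-1}\preceq(1+\operatorname{tr}(V_t\Delta_t))\Sigma_t$. By Cauchy–Schwarz and (T1), $\sum_t\|x_t\|_{\Lambda_{t-1}}\le\sqrt{d\iota\,(T+T/\eta)}$. ∎

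### B.3 Proof of Proposition 2

We have $D_0=0$ and $D_t=\Pi_tD_{t-1}-\eta_tN_t$. Here $N_t$ is the minibatch gradient at $\Theta_{t-1}$ minus its conditional mean.

On $\mathcal E_t$, Lemma 1 and $\Lambda_{t-1}\preceq I/\lambda$ bound every residual:
$$\|\Theta_{t-1}^\top x_s-y_s\|^2\le C\iota+2\|D_{t-1}\|_F^2\qquad(s\le t).$$
Let $\mathbb E_t$ average over the minibatch of period $t$. Since $\sum_{s\le t}\|x_s\|^2_{\Sigma_t}\le d$ and $\eta_t^2/t\le\alpha_t\eta$,
$$\eta_t^2\,\mathbb E_t\|N_t\|_{\Sigma_t}^2\le\alpha_t\frac{\eta d}G\big(C\iota+2\|D_{t-1}\|_F^2\big).$$
Also $\eta d/G=d/(4\sqrt{GT})\le1/4$, and (8) gives $\Pi_t\Sigma_t\Pi_t\preceq\Sigma_{t-1}-\alpha_tI$. Therefore, on $\mathcal E_t$,
$$\mathbb E_t\|D_t\|^2_{\Sigma_t}\le\|D_{t-1}\|^2_{\Sigma_{t-1}}-\tfrac12\alpha_t\|D_{t-1}\|_F^2+C\alpha_t\eta d\iota/G .$$

The right side is always nonnegative. We may thus multiply the left side by $\mathbb 1_{\mathcal E_t}$ and the right side by $\mathbb 1_{\mathcal E_{t-1}}$, take expectations, and telescope. Using $\alpha_t\ge\eta/T$ and $\sum_{t=1}^T\alpha_t\le\eta\iota$, we obtain
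$$\sum_{t<T}\mathbb E[\mathbb 1_{\mathcal E_t}\|D_t\|_F^2]\le CT\eta d\iota^2/G .$$
Cauchy–Schwarz finishes the proof. ∎

### B.4 Proof of Theorem 2(a)

On $\mathcal E_{t-1}$, apply Theorem 1 to $\Theta_{t-1}=\bar\Theta_{t-1}+D_{t-1}$. Off this event, bound the regret of the period by $2$. Lemma 1 and the two propositions give
$$\mathbb ER(T)\le C\beta\Big(\rho\sqrt{d\iota T/\eta}+T\iota\sqrt{d\eta/G}\Big)+3 .$$
Substitute (2) and use $\rho\ge\sqrt\iota$. ∎

## C Analysis of the averaged rule

### C.1 Proof of Lemma 2

We may assume $L\le T$, so that $n\le T^2$. Each concentration bound below is used with failure probability $(4dT)^{-C}$, which permits a union bound over all steps and windows. The constants $C$ do not depend on $c_1$. We use the following consequences of (4):
$$\gamma\le2,\qquad n\gamma\ge\lambda\ge1/\eta,\qquad \frac1{n\sqrt\gamma}\le\sqrt{\frac\kappa\lambda},\qquad \frac1{\eta\sqrt\lambda}=\sqrt{d\iota}.$$

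Fix a window. Let $s_1,\dots,s_n$ be its indices, and let $E_0,\dots,E_n$ be its iterates minus $\Theta^*$. Put $H=Q-\gamma I$, $F=\Theta_0-\Theta^*$ and $g_s=(\omega_s,\mathbf z_s)$. Superscripts $\mu$ and $A$ denote the two blocks of columns. Equation (1) reads
$$E_i=E_{i-1}+\eta\big[x_{s_i}(g_{s_i}-E_{i-1}^\top x_{s_i})^\top+\gamma(F-E_{i-1})\big].\tag{9}$$
By tail bounds, and by (T1) applied to each column, we may assume for $s\le\tau$ that
$$|\omega_s|\le C\sqrt\iota,\quad \|\mathbf z_s\|\le2,\quad \|\mathbf Z_0\|_F\le2\sqrt d,\quad \Big\|\sum_{s\le\tau}x_sg_s^\top\Big\|_{\Sigma_\tau}\le C\sqrt{d\iota}.$$

**Bounded iterates.** We claim that, for $a=C\sqrt{\eta d\iota}\le1/3$, in every window
$$\|E_i^\mu\|\le6,\qquad \|E_i^A\|_F\le3a.\tag{10}$$
Whenever we use (T2), the martingale is stopped at the first violation of (10).

With $\Pi=I-\eta Q$, unrolling (9) gives
$$E_i=\Pi^iE_0+(I-\Pi^i)\hat E+\eta\sum_{j\le i}\Pi^{i-j}N_j,\qquad \hat E=Q^{-1}\Big(\gamma F+\frac1\tau\sum_{s\le\tau}x_sg_s^\top\Big),$$
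where $N_j$ is the bracket in (9) minus its conditional mean. Since $\tau Q\succeq V_\tau\succeq\lambda I$, we have $\|\hat E^\mu\|\le1+C\sqrt{d\iota/\lambda}$ and $\|\hat E^A\|_F\le C\sqrt{d\iota/\lambda}$.

Before stopping, the residual $g_s-E_{j-1}^\top x_s$ has norm at most $r$. Here $r=C\sqrt\iota$ in the first block and $r=3$ in the second. For fixed $i$, the martingale term has increments at most $2\eta r$. Its total conditional second moment is at most $\eta^2r^2\sum_k\operatorname{tr}(\Pi^{2k}H)\le\eta dr^2$. By (T2), its norm is at most $Cr\sqrt{\eta d\iota}$. For small $c_1$ it follows that
$$\|E_i^\mu\|\le(1-\eta\gamma)^i\|E_0^\mu\|+2,\qquad \|E_i^A\|_F\le(1-\eta\gamma)^i\|E_0^A\|_F+a .$$
The first window starts at $F$, and $(1-\eta\gamma)^n\le1/2$. By induction the two norms are at most $4$ and $2a$ at the start of every window. This proves (10).

**The average.** Let $\bar E=\frac1n\sum_{i<n}E_i$, and let $\pi_s$ be the fraction of the $n$ indices equal to $s$. Summing (9) gives $Q\bar E=J+\Xi$, where
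$$J=\gamma F+\sum_s\pi_sx_sg_s^\top,\qquad \Xi=\frac1n\sum_i(H-x_{s_i}x_{s_i}^\top)E_{i-1}+\frac{E_0-E_n}{\eta n}.$$

Consider a block in which the iterates have norm at most $u$. In the $Q^{-1}$-norm, the martingale in $\Xi$ has increments at most $2u/(n\sqrt\gamma)$ and total conditional second moment at most $du^2/n$. The last term of $\Xi$ has norm at most $2u/(\eta n\sqrt\gamma)$. By (T2), this block of $\Xi$ has norm at most $Cu\sqrt{\kappa d\iota}$. With (10), this gives
$$\|\Xi^\mu\|_{Q^{-1}}\le C\sqrt{\kappa d\iota},\qquad \|\Xi^A\|_{Q^{-1}}\le C\sqrt{c_1\kappa}\le\sqrt\kappa/8.\tag{11}$$

**The main term.** Put $\hat H=\sum_s\pi_sx_sx_s^\top$ and $\Gamma=\kappa\gamma I+\sum_s\pi_s^2x_sx_s^\top$. Apply (T3) to the matrices $Q^{-1/2}(x_{s_i}x_{s_i}^\top+\gamma I)Q^{-1/2}$, whose norms are at most $3/\gamma$. It gives $-Q/8\preceq\hat H-H\preceq Q/8$.

Since $n\pi_s$ is an integer, $\pi_s^2\ge\pi_s/n$. Also $\pi_s^2\ge2\pi_s/\tau-1/\tau^2$. Averaging these two inequalities gives
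$$\sum_s\pi_s^2x_sx_s^\top\succeq\frac12\Big(\frac{\hat H}n+\frac{2\hat H-H}\tau\Big)\succeq\frac\kappa2\Big(H-\frac Q4\Big).$$
A binomial tail bound gives $\pi_s\le C\iota\kappa$ for all $s$. Together these yield
$$\tfrac14\kappa Q\preceq\Gamma\preceq C\iota\kappa Q.\tag{12}$$

The indices of this window are independent of the first $\tau$ periods. Conditionally on them, the vectors $\psi_s=\pi_sx_s/\sqrt{\kappa\gamma}$ are predictable and have norm at most $T$. Moreover,
$$J^A=\sqrt{\kappa\gamma}\Big(\mathbf Z_0+\sum_s\psi_s\mathbf z_s^\top\Big).$$
Apply Lemma 3 with $\varepsilon=1/4$ to $e_1,\dots,e_d,\psi_1,\dots,\psi_\tau$. Every $q$ with $\sigma(q)=1$ has $\|q\|\le1$. By homogeneity, for all $q$,
$$\tfrac12\|q\|_\Gamma\le\|(J^A)^\top q\|\le\tfrac32\|q\|_\Gamma.\tag{13}$$

Likewise, (T1) gives $\|\sum_s\pi_sx_s\omega_s\|_{\Gamma^{-1}}\le C\sqrt{d\iota}$. With (12) and $\|\gamma\theta^*\|_{Q^{-1}}\le\sqrt\gamma$, this yields $\|J^\mu\|_{Q^{-1}}\le C\sqrt{\lambda\kappa}$.

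Finally take $q=Q^{-1}x$, so that $x^\top\bar E=q^\top(J+\Xi)$ and $\|q\|_Q=\|x\|_{Q^{-1}}$. The lemma follows from (11)–(13) and the bound on $J^\mu$. ∎

### C.2 Proof of Theorem 3(a)

By Lemma 2, with probability at least $1-1/T$, each acting parameter for the periods $(\tau+L,\tau+2L]$ is $\beta$-calibrated. Also $\kappa Q^{-1}\preceq(1+T/n)\Sigma_\tau$.

Call $\tau$ *bad* if $\det V_{(\tau+2L)\wedge T}>2\det V_\tau$. By (T1), at most $3d\iota$ windows are bad. For any other window, $\Sigma_\tau\preceq2\Sigma_t$ in all the periods $t$ in which its average acts.

Apply Theorem 1 with $D=0$, and bound the minimum by $1$ for bad windows. Then
$$\mathbb ER(T)\le Cd\iota L+C\beta\rho\sqrt{\iota(1+T/n)}\;\mathbb E\sum_t\|x_t\|_{\Sigma_t}\le Cd\iota L+C\rho\,d^2\iota^{5/2}\Big(\sqrt T+\frac T{\sqrt{GL}}\Big).$$
Substitute $L$, and use $d\iota\lambda=O((d\iota)^2\sqrt T)$. ∎

## D Lower bounds

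### D.1 Two instances

All decision sets have the form $\{\bar x_t,-\bar x_t\}$, with $\bar x_t$ fixed in advance. Playing $\pm\bar x_t$ returns $\pm(\langle\bar x_t,\theta^*\rangle+\omega_t')$, where the $\omega_t'$ are either i.i.d. standard normal or all zero. The sign cancels in the first column of (1). The mean head therefore does not depend on the actions.

Let $\mu$ be the acting mean in period $t$. If $\langle\bar x_t,\mu\rangle\langle\bar x_t,\theta^*\rangle\le0$, then symmetry of $\zeta_t$ makes the agent err with probability at least $1/2$.

**The noise instance.** Take $\bar x_t=e_1$, $\theta^*=\Delta e_1$ with $0<\Delta\le1$, and Gaussian noise. By (1), $\langle e_1,\mu_i\rangle$ is a sum over all replay draws $j$ of a deterministic weight $w_{ij}\ge0$ times the drawn label. The total weight satisfies
$$m_i=(1-\eta_i(1+\gamma_i))m_{i-1}+\eta_i\in[0,1].\tag{14}$$

For the parameter that acts in period $t+1$, let $\bar m_t$ be the total weight and $\bar v_t$ the sum of squared weights. Given the indices, its first coordinate is Gaussian with mean $\Delta\bar m_t$. Its variance is at least $\bar v_t$, since repeated draws only add nonnegative cross terms. By Cauchy–Schwarz over the labels, the variance is also at least $\bar m_t^2/T$. Since $\mathbb P(N(0,1)\ge1)>1/7$,
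$$\Delta\bar m_t\le\max\{\sqrt{\bar v_t},\ \bar m_t/\sqrt T\}\quad\Longrightarrow\quad\text{period }t+1\text{ has expected regret at least }\Delta/7.\tag{15}$$

**The shift instance.** Fix $\tau\ge T/2$. Take zero noise and $\theta^*=(e_1-2e_2)/3$. Let $\bar x_t=e_1$ for $t\le\tau$, and $\bar x_t=x'=(e_1+e_2)/\sqrt2$ afterwards. Note that $\langle x',\theta^*\rangle<-1/5$.

Let $u_i$ be the sum of the step sizes after period $\tau$, up to step $i$. Let $W_i\le m_i$ be the part of $m_i$ carried by draws made after period $\tau$. It obeys (14), started from $0$. Since $\gamma_i\le2$, each step multiplies $(1/3-W_i)_+$ by at most $1-\eta_i$. Hence
$$W_i\ge(1-e^{-u_i})/3\ge\min\{1,u_i\}/5.\tag{16}$$

Put $\delta_i=\mu_i-m_ie_1/3$, which vanishes through period $\tau$. Let $f_i$ be the fraction of minibatch $i$ with index above $\tau$, and let $\hat H_i$ be the average of $x_sx_s^\top$ over that minibatch. The matrix $P_i=I-\eta_i\hat H_i-\eta_i\gamma_iI$ has norm at most $1-\eta_i\gamma_i$, and
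$$\mu_i-\theta^*=P_i(\mu_{i-1}-\theta^*)-\eta_i\gamma_i\theta^*,$$
$$\delta_i=P_i\delta_{i-1}+\eta_if_i\,(x'x'^\top-e_1e_1^\top)(\theta^*-m_{i-1}e_1/3).$$
The first recursion gives $\|\mu_i-\theta^*\|\le\|\theta^*\|$, and hence $\|\delta_i\|\le2$. The second recursion and (16) then give
$$\|\delta_i\|\le\min\Big\{2,\sum_{j\le i}\eta_jf_j\Big\}\le10W_i.\tag{17}$$

Let $\bar\delta_t$ and $\bar W_t$ be the corresponding convex combinations for the parameter that acts in period $t+1$. Its inner product with $x'$ is at least $\bar m_t/5-\|\bar\delta_t\|$. So for $t>\tau$, conditionally on the indices,
$$\|\bar\delta_t\|\le\bar m_t/5\quad\Longrightarrow\quad\text{period }t+1\text{ has expected regret at least }1/5.\tag{18}$$

### D.2 Proof of Theorem 3(b)

Taking $\Delta=T^{-1/2}$ in (15) gives regret $\Omega(\sqrt T)$.

For the other term, let $h=\lceil T^{2/3}G^{-1/3}\rceil$. Choose at least $T/(4h)$ disjoint blocks $(\tau,\tau+h]$ with $T/2\le\tau<T-h$. Call a time $t$ in such a block *slow* if $\bar W_t\le\bar m_t/50$, where $\bar W_t$ refers to the start $\tau$ of the block. Whether $t$ is slow depends only on the rule.

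If half of some block is slow, use the shift instance at its start. By (17) and (18), the regret is at least $h/10$.

Otherwise at least $T/8$ times are not slow. At each of them the weight $\bar W_t$ is spread over at most $Gh$ draws, so
$$\sqrt{\bar v_t}\ge\frac{\bar W_t}{\sqrt{Gh}}\ge\frac{\bar m_t}{50\sqrt{Gh}}.$$
By (15), the noise instance with $\Delta=1/(50\sqrt{Gh})$ has regret at least $T\Delta/56$.

In both cases the regret is $\Omega(T^{2/3}G^{-1/3})$. ∎

### D.3 Proof of Theorem 2(b)

Let $\tau=\lceil3T/4\rceil$ and $h=\lceil T^{3/4}G^{-1/4}\rceil$. For large $T$ we have $h\le T/100$. Let $\eta_*$ be the first step size after period $\tau$.

**Small steps: $Bh^2\eta_*\le T/100$.** Use the shift instance. In the periods $(\tau,\tau+h]$ we have $u_i\le Bh\eta_*$, and uniform replay gives $\mathbb Ef_i\le2h/T$. By (16) and (17),
$$\mathbb E\|\delta_i\|\le\frac{2h}Tu_i\le\frac{10h}T\max\{1,Bh\eta_*\}\,m_i\le\frac{m_i}{10}.$$
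Markov's inequality and (18) give regret at least $h/10$.

**Large steps: $Bh^2\eta_*>T/100$.** Then $B\eta_*\ge\sqrt{G/T}/400$. Use the noise instance. The sum of squared weights satisfies
$$v_i=(1-\eta_i(1+\gamma_i))^2v_{i-1}+\eta_i^2/b .$$
In the periods $(T/2,\tau]$ we have $\eta_i\ge\eta_*$ and $\gamma_i\le2$. With $v_*=\eta_*/(6b)$, it follows that
$$(v_*-v_i)_+\le(1-\eta_*)^2(v_*-v_{i-1})_+ .$$
Since $B\eta_*T\ge\sqrt T/400$, for large $T$ every $t\in[2T/3,3T/4]$ satisfies
$$\bar v_t\ge\frac{v_*}2\ge\frac{B\eta_*}{12G}\ge\frac1{4800\sqrt{GT}}.$$
Take $\Delta=(GT)^{-1/4}/70$. As $\bar m_t\le1$, (15) gives regret $\Omega(T\Delta)=\Omega(T^{3/4}G^{-1/4})$. ∎
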